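# Nonconvex TV^q-Models under Mesh Refinement: A Sharp Convergence Rate and the Width of the Stairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex TV^q-model with an $H^1$-term, $q\in(0,1)$, is studied as the pixel size $h$ tends to zero. The setting is denoising on the unit square with forward differences, zero boundary values, fixed positive parameters and bounded data of bounded variation. The discrete minimal values are shown to converge to the infimum in function space at the rate $O(h^{2/3})$. The discrete global minimizers converge in $L^2$ to the solution of the relaxed problem at the rate $O(h^{1/3})$. Both rates are exact whenever the problem in function space has no minimizer. For small $H^1$-weight this is the case for every such image that is nonconstant and of class $H^1$ on some disc. On a set of positive measure the discrete minimizers then form stairs whose width is of order $h^{1/3}$. If a minimizer exists and its slope differs almost everywhere from the convexity threshold, the convergence is strictly faster.

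## 1 Introduction

Nonconvex gradient penalties are used in image restoration because they favor piecewise constant reconstructions with high contrast. A prominent example is the TV^q-model of Hintermüller and Wu [10], which combines the $q$-th power of the gradient with a small $H^1$-term and a least-squares fidelity term. On a fixed pixel grid it has a minimizer, and efficient local solvers are available [10, 14]. In function space the pure TV^q-term degenerates [9]. With the $H^1$-term the relaxed problem is nontrivial, but its solution need not minimize the original functional [10, Section 5].

The discrete and the continuous model are treated separately in [10], and this leaves a natural question. If the continuous problem has no minimizer, what do the discrete minimizers do as the resolution grows? One expects them to replace gentle slopes by stairs. However, the functional contains no term that limits the number of stairs, so one might guess that they are a few pixels wide. We show that this guess is wrong, and we determine the width of the stairs and the resulting discretization error.

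Discrete microstructure has been studied mainly in connection with phase transitions. Upper estimates for finite element minima are given in [5, 2]. Chipot and Müller [7] obtained matching bounds for a two-well problem, Lorent [13] compared discretization with singular perturbation, and Rüland, Tissot, Tribuzio and Zillinger [17] recently treated the dependence on the orientation of the grid. The idea that a misaligned grid acts as a surface energy is taken from these works. The exponent $2/3$ also appears there, as it does in the singularly perturbed models of [12, 15]. The sharp grid results just quoted concern finitely many wells and affine boundary data, so that the direction and the volume fractions of the microstructure are constant and known in advance. Spatially varying microstructure in one dimension is analyzed in [1]. For the convex total variation, an error of order $h^{2/3}$ arises by a different mechanism, the blurring of diagonal edges [3].

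We are not aware of a sharp rate for the TV^q-model, or for a comparable planar nonconvex problem with general data. Here the wells are a point and a circle, the level lines are curved, and the region with microstructure is an unknown measurable set. We consider denoising on the unit square with zero boundary values, fixed positive parameters and data $z\in BV\cap L^\infty$. Let $f$ be the continuous functional, $\bar u$ the relaxed solution, and $u_h$ a global minimizer of the forward difference functional $f_h$. We prove
$$|\min f_h-\inf f|\le Ch^{2/3},\qquad \|u_h-\bar u\|_{L^2}\le Ch^{1/3},$$
together with matching lower bounds *whenever $f$ has no minimizer*. Two ingredients are new. The first is a staircase that follows the curved level lines of a mollification of $\bar u$ and loses only the square of the step height. The second is a rigidity property: the microstructure can never be aligned with the grid everywhere. Misalignment therefore does not have to be assumed.

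Section 2 introduces the models and a consistency estimate. The upper bounds are proven in Section 3. Section 4 contains the lower bounds and the result on the width of the stairs. In Section 5 we show that nonexistence is the rule for shaded images when the $H^1$-weight is small.

## 2 The TV^q-model, its relaxation and its discretization

Throughout, $\Omega=(0,1)^2$, $\alpha,\mu,\lambda>0$, $0<q<1$ and $z\in BV(\Omega)\cap L^\infty(\Omega)$. The positive constants $c,C$ may depend on these data, but not on $h$ or on the scale $\delta$ introduced below. We write $\|\cdot\|$ for the $L^2$-norm and $\hat\xi=\xi/|\xi|$. The continuous model is
$$f(u)=\int_\Omega W(\nabla u)+\frac\lambda2|u-z|^2\,dx,\qquad u\in H^1_0(\Omega),$$
where $W(\xi)=\psi(|\xi|)$ and $\psi(s)=\frac\mu2s^2+\frac\alpha qs^q$. Set
$$s_*=\Big(\frac{2\alpha(1-q)}{q\mu}\Big)^{1/(2-q)},\qquad p_*=\psi'(s_*)=\frac{\psi(s_*)}{s_*}=\frac{2-q}{2(1-q)}\mu s_* .$$
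The convex envelope of $W$ is $\bar W(\xi)=\bar\psi(|\xi|)$, with $\bar\psi(s)=p_*s$ for $s\le s_*$ and $\bar\psi=\psi$ beyond $s_*$. We have $\psi''\le\mu$ on $(0,\infty)$ and $\psi''\ge\mu/2$ on $[s_*,\infty)$.

Let $\bar f$ be the functional with $\bar W$ in place of $W$, and let $\bar u$ be its unique minimizer. By the relaxation theorem, $\inf f=\bar f(\bar u)$; see [8, Chapter X] and [10, Section 5]. Since $f\ge\bar f$, the functional $f$ has a minimizer if and only if
$$\mathcal M:=\{x\in\Omega:0<|\nabla\bar u(x)|<s_*\}$$
is a null set. The optimality condition provides a flux $p\in L^2(\Omega)^2$ with
$$p\in\partial\bar W(\nabla\bar u)\ \text{ a.e.},\qquad -\operatorname{div}p=g:=\lambda(z-\bar u).\tag{1}$$

Let $h=1/N$. The space $V_h$ consists of the functions that take a constant value $u_{ij}$ on each pixel $[ih,(i+1)h)\times[jh,(j+1)h)$, with $u_{ij}=0$ unless $1\le i,j\le N-1$. Put $\nabla_hu=h^{-1}(u(\cdot+he_1)-u,\ u(\cdot+he_2)-u)$, and let $z_h$ consist of the pixel averages of $z$. The discrete model is
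$$f_h(u)=\int_\Omega W(\nabla_hu)+\frac\lambda2|u-z_h|^2\,dx,\qquad u\in V_h .$$
Up to the factor $h^2$, this is the denoising model of [10] with the zero boundary condition imposed on all four sides. We denote by $u_h$ any global minimizer and set
$$G_h:=\min f_h-\inf f .$$
Comparison with $u=0$ gives $\|\nabla_hu_h\|\le C$.

### 2.1 Fenchel gaps

Let $W^*$ be the convex conjugate of $W$, and define
$$D(\xi,p)=W(\xi)+W^*(p)-p\cdot\xi,\qquad \bar D(\xi,p)=\bar W(\xi)+W^*(p)-p\cdot\xi .$$
Then $D\ge\bar D\ge0$, and $\bar D$ is convex in each variable. Let $n(p)=p/\max(|p|,p_*)$, and let $\sigma(p)\ge s_*$ solve $\psi'(\sigma)=\max(|p|,p_*)$. The zero set of $D(\cdot,p)$ is $\{0\}$, $\{0,s_*n(p)\}$ or $\{\sigma(p)n(p)\}$ according as $|p|<p_*$, $|p|=p_*$ or $|p|>p_*$. Moreover, $\bar D(\xi,p)\ge\frac\mu4|\xi|^2$ for $|\xi|\ge4|p|/\mu$.

**Lemma 2.1.** *For all $\xi,p\in\mathbb R^2$ we have*
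$$\bar D(\xi,p)\ge p_*\big(|\xi|-n(p)\cdot\xi\big),\tag{2}$$
$$\bar D(\xi,p)\ge\tfrac\mu4\big(\max(|\xi|,s_*)-\sigma(p)\big)^2,\tag{3}$$
$$\bar D(\xi,p)\ge(1-|\xi|/s_*)_+W^*(p).\tag{4}$$
*For $\xi,p$ in a bounded set and any unit vector $\nu$ we have*
$$D(\xi,p)\le C\big(|\xi-\sigma(p)\nu|^2+1-n(p)\cdot\nu\big).\tag{5}$$

*Proof.* Write $t=|\xi|$, $n=n(p)$ and $\sigma=\sigma(p)$. Since $p=\psi'(\sigma)n$ and $W^*(p)=\sigma\psi'(\sigma)-\psi(\sigma)$,
$$\bar D(\xi,p)=\psi'(\sigma)(t-n\cdot\xi)+\big[\bar\psi(t)-\psi(\sigma)-\psi'(\sigma)(t-\sigma)\big].$$
Both terms are nonnegative. For $t\ge s_*$ the bracket is at least $\frac\mu4(t-\sigma)^2$. On $[0,s_*]$ it is affine and nonincreasing, with value $W^*(p)$ at $t=0$. This yields (2)–(4).

The same formula holds for $D$ with $\psi(t)$ in place of $\bar\psi(t)$, and then the bracket is at most $\frac\mu2(t-\sigma)^2$. From $|n-\nu|^2\le2(1-n\cdot\nu)$ we get $1-n\cdot\hat\xi\le2(1-n\cdot\nu)+|\hat\xi-\nu|^2$. Now (5) follows from the identity $|\xi-\sigma\nu|^2=(t-\sigma)^2+t\sigma|\hat\xi-\nu|^2$. □

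### 2.2 Regularity and mollification

We extend $z$, $\bar u$ and $g$ by odd reflection across the lines $x_i\in\mathbb Z$, and we extend $p$ with the parities of $\nabla\bar u$. Then (1) holds on the torus $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$, so $\bar u$ also solves the relaxed problem on $\mathbb T$. The next lemma is proven by standard methods; compare [6] and [4].

**Lemma 2.2.** *The functions $\nabla\bar u$ and $p$ are bounded, $g\in BV(\mathbb T)\cap L^\infty(\mathbb T)$, and*
$$\int_{\mathbb T}\bar D\big(\nabla\bar u(x+y),p(x)\big)\,dx\le C|y|^2\qquad\text{for all }y\in\mathbb R^2.\tag{6}$$

*Proof.* For $0<\epsilon<1$, mollify $\bar W$ over balls of radius $\epsilon$ and add $\epsilon|\xi|^2$. The Hessian of the resulting integrand is bounded and uniformly positive definite, and it is at least $\frac\mu2I$ for $|\xi|\ge s_*+1$. The corresponding minimizers $u_\epsilon$ on $\mathbb T$ lie in $H^2$ and converge to $\bar u$ in $L^2$.

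Let $U=\pm\partial_iu_\epsilon$, $k\ge s_*+1$, $\varphi=(U-k)_+$ and $A_k=\{U>k\}$. Differentiating the Euler-Lagrange equation and testing with $\varphi$ gives
$$\tfrac\mu2\|\nabla\varphi\|^2+\lambda\|\varphi\|^2\le\lambda\|z\|_{L^\infty}|A_k|^{1/2}\|\nabla\varphi\| .$$
Since $H^1\subset L^4$, we obtain $|A_l|\le C(l-k)^{-4}|A_k|^2$ for $l>k$. By Stampacchia's lemma [11, Chapter II, Lemma B.1], this recursion forces $|A_l|=0$ for some $l$ independent of $\epsilon$. Hence $\bar u$ is Lipschitz, and the assertions on $p$ and $g$ follow.

By (1) and the translation invariance of $\int_{\mathbb T}\bar W(\nabla\bar u)$, the integral in (6) equals $\int_{\mathbb T}g\,(\bar u-\bar u(\cdot+y))$. Adding the nonnegative integral for $-y$ gives
$$\int_{\mathbb T}(g(\cdot+y)-g)(\bar u(\cdot+y)-\bar u)\le|y|^2\,|Dg|(\mathbb T)\,\|\nabla\bar u\|_{L^\infty}.\qquad\square$$

We mollify with $\eta_\delta(x)=(2\pi\delta^2)^{-1}e^{-|x|/\delta}$, which satisfies $\eta_\delta(x+y)\le e^{|y|/\delta}\eta_\delta(x)$ and $|\nabla\eta_\delta|=\eta_\delta/\delta$. Define
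$$w=\bar u*\eta_\delta,\qquad p_\delta=p*\eta_\delta,\qquad\theta=|\nabla\bar u|*\eta_\delta,$$
$$\beta(x)=\iint\bar D\big(\nabla\bar u(x-y),p(x-y')\big)\eta_\delta(y)\eta_\delta(y')\,dy\,dy'.$$
Then $w\in C^2$ vanishes on $\partial\Omega$, $|w-\bar u|\le C\delta$, and $|\nabla w|\le\theta\le C$. From (6) and the continuity of translations in $L^2$ we get
$$\int_{\mathbb T}\beta\le C\delta^2,\qquad\lim_{\delta\to0}\delta\|\nabla p_\delta\|_{L^2(\mathbb T)}=0.\tag{7}$$
On a ball of radius $R\delta$, any two values of $\theta$ are comparable up to a factor depending on $R$, and the same holds for $\beta$. For $x',x''$ within distance $R\delta$ of $x$, Jensen's inequality gives
$$\bar D\big(\nabla w(x'),p_\delta(x'')\big)\le\int\bar D\big(\nabla\bar u(x'-y),p_\delta(x'')\big)\eta_\delta(y)\,dy\le C_R\,\beta(x).\tag{8}$$
Finally, at almost every $x$ and for each fixed $R$, the functions $\nabla w,\theta,p_\delta$ converge to $\nabla\bar u(x),|\nabla\bar u(x)|,p(x)$ uniformly on $B(x,R\delta)$ as $\delta\to0$. We refer to this as the *Lebesgue property*.

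### 2.3 Consistency

The energy error is described by the nonnegative quantity
$$E_\delta(u):=\int_\Omega D(\nabla_hu,p_\delta)+\frac\lambda2|u-\bar u|^2\,dx .$$

**Lemma 2.3.** *Let $0<\delta\le1$, and let $u\in V_h$ satisfy $\|\nabla_hu\|\le\Lambda$. Then*
$$|f_h(u)-\inf f-E_\delta(u)|\le C_\Lambda\big(\delta^2+\delta E_\delta(u)+h+h\|\nabla p_\delta\|_{L^2(\mathbb T)}\big).$$

*Proof.* The field
$$F(x)=\int\eta_\delta(y)\,y\int_0^1\big(g(x+ty)-g(x)\big)\,dt\,dy$$
satisfies $\operatorname{div}F=g*\eta_\delta-g$, $\|F\|_{L^1(\mathbb T)}\le C\delta^2$ and $\|F\|_{L^\infty}\le C\delta$. Thus $b=p_\delta+F$ solves $-\operatorname{div}b=g$.

Let $\tilde b_1(x)$ be the mean of $b_1(x-te_2)$ over $t\in[0,h]$, and $\tilde b_2(x)$ the mean of $b_2(x-te_1)$. Define $\tilde p_\delta$ and $\tilde F$ in the same way. The backward difference divergence of $\tilde b$ at $x$ is the mean of $-g$ over $x-[0,h]^2$. Also, $\|u(\cdot+y)-u\|\le Ch\Lambda$ for $y\in[0,h]^2$. Summation and integration by parts therefore yield
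$$\int_\Omega gu=\int_\Omega\tilde b\cdot\nabla_hu+O(h),\qquad\int_\Omega g\bar u=\int_\Omega b\cdot\nabla\bar u .$$
Next, $\|u-z_h\|^2=\|u-z\|^2-\|z-z_h\|^2$ with $\|z-z_h\|^2\le Ch$, and
$$W(\nabla_hu)-\bar W(\nabla\bar u)=D(\nabla_hu,p_\delta)-\bar D(\nabla\bar u,p_\delta)+p_\delta\cdot(\nabla_hu-\nabla\bar u).$$
Expanding the fidelity term around $\bar u$, we arrive at
$$f_h(u)-\bar f(\bar u)-E_\delta(u)=\int_\Omega\Big(F\cdot\nabla\bar u-\bar D(\nabla\bar u,p_\delta)+(p_\delta-\tilde p_\delta-\tilde F)\cdot\nabla_hu\Big)+O(h).$$
The first two terms contribute $O(\delta^2)$, by the bound on $F$, Jensen's inequality and (6). We have $\|p_\delta-\tilde p_\delta\|\le h\|\nabla p_\delta\|_{L^2(\mathbb T)}$. Since $D(\xi,p_\delta)\ge\frac\mu4|\xi|^2$ for $|\xi|\ge C$, the term containing $\tilde F$ is bounded by
$$C\|F\|_{L^1(\mathbb T)}+C\|F\|_{L^2(\mathbb T)}E_\delta(u)^{1/2}\le C(\delta^2+\delta E_\delta(u)).\qquad\square$$

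## 3 The rate of convergence

### 3.1 A staircase along curved level lines

We quantize $w$ with a step height $\tau$ of order $\delta$. Where two consecutive level lines are far apart, we insert a plateau and a ramp of slope $s_*$. Where they are close, we interpolate between them by means of distance functions. The step height is chosen by averaging, which compensates for the poorly controlled direction of $\nabla w$ where $w$ is nearly flat.

**Proposition 3.1.** *Let $\delta\le1$ be an integer multiple of $h$ with $\delta>2s_*h$. There exists $v_h\in V_h$ with $|\nabla_hv_h|\le C$ and*
$$E_\delta(v_h)\le C\big(\delta^2+I(\delta)\,h/\delta\big).$$
*Here $I(\delta)$ is bounded, and $\limsup_{\delta\to0}I(\delta)\le I_0:=\int_{\Omega\cap\{|\nabla\bar u|\le s_*\}}|\nabla\bar u|$.*

*Proof.* *Step 1: the construction.* Let $\tau$ be uniformly distributed in $[\delta,2\delta]$, and put $\rho=\tau/s_*$, so that $\rho>2h$. For integers $k\ge0$ define on $\mathbb R^2$
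$$d_k^-=\operatorname{dist}(\cdot,\{w\le k\tau\}),\qquad d_k^+=\operatorname{dist}(\cdot,\{w\ge(k+1)\tau\}),\qquad L_k=d_k^-+d_k^+ ,$$
$$S[w]=\sum_{k\ge0}\tau\Big(1-\frac{d_k^+}{\min(L_k,\rho)}\Big)_+,\qquad v=S[w]-S[-w].$$
Terms with $d_k^+=\infty$ are zero. The $k$-th term equals $0$ on $\{w\le k\tau\}$ and $\tau$ on $\{w\ge(k+1)\tau\}$. It is $C$-Lipschitz, because $L_k\ge\tau/\|\nabla w\|_{L^\infty}$. Hence $|\nabla v|\le C$, $|v-w|\le\tau$, and $v=0$ on $\partial\Omega$.

Let $v_h\in V_h$ have the values $v(ih,jh)$ for $0\le i,j\le N$. Then $|\nabla_hv_h|\le C$, and $|v_h-\bar u|\le C\delta$ on $\Omega$. It remains to estimate the integral of $D(\nabla_hv_h,p_\delta)$, which we call the *cost*.

Let $\mathcal R$ be the union of the sets $\{k\tau<w<(k+1)\tau,\ d_k^+<\rho\}$ and of their analogues for $-w$. Outside $\mathcal R$ we have $\nabla v=0$ a.e. A pixel is called *flat* if it meets $\mathcal R$ in a null set, a *ramp pixel* if it lies in $\mathcal R$ up to a null set, and *mixed* otherwise. By symmetry, we write the pointwise arguments below for $w>0$ only.

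*Step 2: cells.* Cover $\Omega$ by the squares $Q$ of the grid $\delta\mathbb Z^2$. Let $B_Q$ be the closed concentric ball of radius $R\delta$, where $R=1+4/s_*$. It contains the $2\rho$-neighborhood of $Q$. Let $\theta_Q,\beta_Q$ be the values at the center, and $m_Q=\min_{B_Q}|\nabla w|$. By (7), $\sum_Q\beta_Q\le C$. By (4) and (8),
$$(1-m_Q/s_*)_+W^*(p_\delta)\le C\beta_Q\quad\text{on }Q.\tag{9}$$
Following the gradient lines of $w$, we see that
$$\max_{\bar B(x,r)}w\ge w(x)+m_Qr,\qquad\min_{\bar B(x,r)}w\le w(x)-m_Qr\qquad\text{if }\bar B(x,r)\subset B_Q.\tag{10}$$

Call $Q$ *crossed* if $|w|$ takes a value $k\tau$ with $k\ge1$ on $B_Q$. The range of $|w|$ on $B_Q$ is an interval $[a,b]$ with $b-a\le C\theta_Q\delta\le C\delta$. A crossing requires $\tau\in[a/k,b/k]$ for some $k$ with $\max(1,a/(2\delta))\le k\le b/\delta$. The sum of $1/k$ over these $k$ is bounded, and therefore
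$$\operatorname{Prob}(Q\text{ is crossed})\le C\theta_Q.\tag{11}$$

If $Q$ is not crossed, all its pixels are flat, and the oscillation of $w$ on $B_Q$ is less than $2\tau$. Then (10) gives $m_Q\le2/R<s_*/2$. Since $D(0,p_\delta)=W^*(p_\delta)$, the cost of $Q$ is at most $C\delta^2\beta_Q$ by (9).

Fix a small $\omega_0>0$, to be specified in Step 3. If $\beta_Q>\omega_0^2\theta_Q$, we bound the cost of a crossed cell by $C\delta^2$. By (11), its expected cost is again at most $C\delta^2\beta_Q$. In Steps 3 and 4 we may thus assume that $Q$ is crossed and that $\omega:=(\beta_Q/\theta_Q)^{1/2}\le\omega_0$.

*Step 3: ramp pixels.* Let $x',x''\in B_Q$. From (2) and (8),
$$\theta(x')-n(p_\delta(x''))\cdot\nabla w(x')\le C\beta_Q\le C\omega^2\theta(x').$$
For small $\omega_0$ this gives $|\nabla w|\ge c\theta_Q$ on $B_Q$. Write $\nu(x')$ for the direction of $\nabla w(x')$, and $\nu_Q$ for its value at the center. The last display, together with (3) and (8), yields
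$$1-n(p_\delta(x''))\cdot\nu_Q\le C\omega^2,\qquad|\nu(x')-\nu_Q|\le C\omega,\qquad\big|\max(|\nabla w(x')|,s_*)-\sigma(p_\delta(x''))\big|\le C\omega.\tag{12}$$
We fix $\omega_0$ so small that also $\nu\cdot\nu_Q\ge1/2$ on $B_Q$.

Almost everywhere on $Q\cap\{0<d_k^\pm<2\rho\}$ we have $\nabla d_k^\pm=\mp\nu(y^\pm)$, where $y^\pm\in B_Q$ is a nearest point on the respective level line. For almost every $x\in Q\cap\mathcal R$ we find, omitting the index $k$,
$$\nabla v=s_*\nu(y^+)\ \text{ if }L>\rho,\qquad\nabla v=\frac\tau L\cdot\frac{d^+\nu(y^-)+d^-\nu(y^+)}{L}\ \text{ if }L\le\rho .$$
In both cases $\nabla v$ is the number $\tau/\min(L,\rho)=\max(\tau/L,s_*)$ times a convex combination of values of $\nu$.

Apply (10) with radii $r^\pm\le d^\pm$ such that $r^++r^-=\min(L,\rho)$. This gives $\tau\ge m_Q\min(L,\rho)$. If $L\le\rho$, then also $\tau\le L\max_{B_Q}|\nabla w|$. Hence $\tau/\min(L,\rho)$ lies between the extreme values of $\max(|\nabla w|,s_*)$ on $B_Q$. By (12),
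$$|\nabla v-\sigma(p_\delta(x''))\nu_Q|\le C\omega\quad\text{a.e. on }Q\cap\mathcal R,\text{ for every }x''\in Q.$$
On a ramp pixel the forward differences inherit this bound. By (5) and (12), the ramp pixels of $Q$ cost at most $C\delta^2\omega^2$. In view of (11), their expected cost is at most $C\delta^2\beta_Q$.

*Step 4: flat and mixed pixels.* We slice $Q$ by lines parallel to $\nu_Q$. Along each of them $w$ increases with slope at least $m_Q/2\ge c\theta_Q$, and only boundedly many multiples of $\tau$ are involved. In particular, the level lines are null sets.

Let $x\in Q\setminus\mathcal R$ with $k\tau<w(x)<(k+1)\tau$. Then $d_k^+(x)\ge\rho$, and (10) gives $w(x)-k\tau\le\tau(1-m_Q/s_*)$. It follows that
$$|Q\setminus\mathcal R|\le C\delta^2(1-m_Q/s_*)_+ .\tag{13}$$
Indeed, this is trivial for $m_Q\le s_*/2$ and follows by slicing otherwise. By (9), the flat pixels cost at most $C\delta^2\beta_Q$.

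A mixed pixel meets $\{w\in\tau\mathbb Z\}$ or one of the sets $\{d_k^+=\rho\}$. Hence it lies in
$$\{\operatorname{dist}(w,\tau\mathbb Z)\le C\theta_Qh\}\qquad\text{or in}\qquad\{|d_k^+-\rho|\le2h\},$$
the latter for one of boundedly many $k$. Along almost every slice, $d_k^+$ decreases with slope at least $1/2$ as long as $0<d_k^+<2\rho$. So these sets meet almost every slice in length at most $Ch$, and the mixed pixels of $Q$ cost at most $Ch\delta$. By (13), there are none if $m_Q\ge s_*$.

*Step 5: summation.* Using (11) once more, we bound the expectation of $E_\delta(v_h)$ by
$$C\delta^2+C\delta^2\sum_Q\beta_Q+C\frac h\delta I(\delta),\qquad I(\delta):=\delta^2\sum_{Q:\,m_Q<s_*}\theta_Q .$$
Some $\tau$ does at least as well as the average. The quantity $I(\delta)$ is bounded, and the estimate for its upper limit follows from the Lebesgue property and Fatou's lemma. □

### 3.2 Error estimates

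**Theorem 3.2** (Rate of convergence)**.** *Let $z\in BV(\Omega)\cap L^\infty(\Omega)$. As $h\to0$, the following statements hold:*

1. *We have $\limsup h^{-2/3}G_h\le CI_0^{2/3}$ and*
$$G_h\ge\tfrac\lambda2\|u_h-\bar u\|^2-o(h^{2/3}).\tag{14}$$
*In particular, $|G_h|\le Ch^{2/3}$ and $\|u_h-\bar u\|\le Ch^{1/3}$.*
2. *If $f$ has a minimizer and $|\nabla\bar u|\ne s_*$ a.e., then $G_h=o(h^{2/3})$ and $\|u_h-\bar u\|=o(h^{1/3})$.*

*Proof.* Fix $\kappa>0$ and let $\delta/h^{1/3}\to\kappa$. By (7), the error in Lemma 2.3 is at most
$$C\kappa^2h^{2/3}+C\delta E_\delta(u)+o(h^{2/3}),$$
with $C$ independent of $\kappa$. Inserting $v_h$ from Proposition 3.1 gives $\limsup h^{-2/3}G_h\le C(\kappa^2+I_0/\kappa)$, and we optimize over $\kappa$. Inserting $u_h$ gives
$$(1-C\delta)E_\delta(u_h)\le G_h+C\kappa^2h^{2/3}+o(h^{2/3}).$$
For $\kappa=1$ we obtain
$$E_\delta(u_h)\le Ch^{2/3},\qquad\delta=h^{1/3},\tag{15}$$
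and hence the $L^2$-estimate. Since $E_\delta(u_h)\ge\frac\lambda2\|u_h-\bar u\|^2$ and $\kappa$ is arbitrary, (14) follows. Under the assumptions of statement 2 we have $I_0=0$. □

## 4 Sharpness and the width of the stairs

A forward difference gradient can switch between $0$ and a fixed vector only if that vector is parallel to $(1,0)$, $(0,1)$ or $(1,1)$. Accordingly, we define the set of *oblique* gradients and the corresponding part of $\mathcal M$ by
$$\mathcal G=\{a\in\mathbb R^2:0<|a|<s_*,\ a_1a_2(a_1-a_2)\ne0\},\qquad\mathcal O=\{x\in\Omega:\nabla\bar u(x)\in\mathcal G\}.$$

### 4.1 The microstructure cannot follow the grid

The idea of the next lemma is that the slope of $\bar u$ is constant along a straight level line in $\mathcal M$. Such a line could therefore never leave $\mathcal M$.

**Lemma 4.1.** *If $|\mathcal M|>0$, then $|\mathcal O|>0$.*

*Proof.* Suppose that $|\mathcal O|=0$. On the reflected set $\{0<|\nabla\bar u|<s_*\}\subset\mathbb R^2$, the gradient then takes only eight directions, up to a null set. Hence there are a unit vector $\nu$ and a nonnegative $\chi\in C_c^\infty(\{0<|\xi|<s_*\})$ with two properties: $\chi(\nabla\bar u)$ is positive on a set of positive measure, and $\nabla\bar u=|\nabla\bar u|\nu$ a.e. on $\{\nabla\bar u\in\operatorname{supp}\chi\}$.

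If $p'\in\partial\bar W(\xi')$ and $\xi'\ne0$, then $n(p')=\hat\xi'$. So (2) gives $|\det(\xi,\xi')|^2\le C\bar D(\xi,p')$ for bounded $\xi,\xi'$ and $p'\in\partial\bar W(\xi')$. Write $\nabla^\perp w=(-\partial_2w,\partial_1w)$. Using the symmetry of the Hessian $\nabla^2w$ and the Cauchy-Schwarz inequality, we obtain
$$|\nabla^2w\,\nabla^\perp w|(x)\le\frac1\delta\iint\big|\det\big(\nabla\bar u(x-y),\nabla\bar u(x-y')\big)\big|\eta_\delta(y)\eta_\delta(y')\,dy\,dy'\le\frac C\delta\sqrt{\beta(x)\phi_\delta(x)}.$$
Here $\phi_\delta(x)\in[0,1]$ is the $\eta_\delta\otimes\eta_\delta$-measure of the pairs $(y,y')$ for which the determinant is nonzero.

At density points of $\{\det(\nabla\bar u,\nu)=0\}$ we have $\phi_\delta\to0$. At almost every other point, $\nabla\chi(\nabla w)=0$ for small $\delta$. By (7) and dominated convergence,
$$\big\|\operatorname{div}\big(\chi(\nabla w)\nabla^\perp w\big)\big\|_{L^1(\mathbb T)}\le C\big\|\sqrt\beta/\delta\big\|_{L^2(\mathbb T)}\,\big\||\nabla\chi(\nabla w)|\sqrt{\phi_\delta}\big\|_{L^2(\mathbb T)}\to0 .$$
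In the limit, the field $\chi(\nabla\bar u)\nabla^\perp\bar u=m\,\nu^\perp$, with $m:=\chi(\nabla\bar u)|\nabla\bar u|$, is divergence free in $\mathbb R^2$. Thus $m$ depends only on $x\cdot\nu$.

On almost every line $\{x\cdot\nu=t\}$ on which $m>0$, the gradient of $\bar u$ is normal to the line, so $\bar u$ is constant there. Every line meets $\{x_1\in\mathbb Z\}\cup\{x_2\in\mathbb Z\}$, where $\bar u=0$. Hence $\bar u=0$, and so $\nabla\bar u=0$, a.e. on $\{m>0\}$. This is a contradiction. □

### 4.2 The cost of an oblique interface

Fix $\gamma\in(0,s_*)$. As in [10], gradient sparsity is measured by the active set
$$\mathcal A_\gamma(u)=\{x\in\Omega:|\nabla_hu(x)|>\gamma\}.$$
Let $\mathcal K\subset\mathcal G$ be compact. An open square $Q\subset\Omega$ of $M\times M$ pixels, with side $\ell=Mh$, is called *$\epsilon$-uniform* if for some $a\in\mathcal K$ and $b\in\mathbb R$
$$|p_\delta-p_*\hat a|\le\epsilon\qquad\text{and}\qquad|\bar u(x)-a\cdot x-b|\le\epsilon\ell\qquad\text{on }Q.$$
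The following local argument adapts the mechanism of [7, 13, 17] to forward differences.

**Lemma 4.2.** *There are $\epsilon,c,C,M_0>0$, depending on $\mathcal K$ and $\gamma$, such that for every $\epsilon$-uniform square with $M\ge M_0$ and every $u\in V_h$ the following statements hold:*

1. *$\operatorname{Per}(\mathcal A_\gamma(u);Q)\le C\ell+Ch^{-1}\int_QD(\nabla_hu,p_\delta)$.*
2. *We have $\int_QD(\nabla_hu,p_\delta)\ge ch\ell$ or $\int_Q|u-\bar u|^2\ge c\ell^4$.*

*Proof.* Let $A=s_*\hat a$. Choose $\epsilon_1>0$ such that, for all $a\in\mathcal K$,
$$4\epsilon_1<\min\{\gamma,\ s_*-\gamma,\ |A_1|,\ |A_2|,\ |A_1-A_2|,\ |a_1|,\ |A_1-a_1|\}.$$
Denote by $\xi_{ij}=(\xi^1_{ij},\xi^2_{ij})$ the value of $\nabla_hu$ on the pixel $(i,j)$. The pixel has *type* $t_{ij}\in\{0,1\}$ if $|\xi_{ij}-t_{ij}A|\le\epsilon_1$. Otherwise it is a *defect*. The function $D(\cdot,p_*\hat a)$ vanishes only at $0$ and $A$, and it grows quadratically. By compactness, $D(\nabla_hu,p_\delta)\ge c$ on every defect in $Q$ if $\epsilon$ is small.

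Forward differences satisfy $\xi^2_{i+1,j}-\xi^2_{ij}=\xi^1_{i,j+1}-\xi^1_{ij}$. If none of the three pixels $(i,j)$, $(i+1,j)$, $(i,j+1)$ is a defect, then
$$|A_2(t_{i+1,j}-t_{ij})-A_1(t_{i,j+1}-t_{ij})|\le4\epsilon_1 .$$
The two differences of types cannot have opposite signs. So the left-hand side is one of $0,|A_1|,|A_2|,|A_1-A_2|$, and all three pixels must have the same type.

Pixels of type 1 are active and pixels of type 0 are not. Apart from $O(M)$ pairs at the boundary of $Q$, every pair of neighboring pixels belongs to one of these triples within $Q$. Each defect belongs to at most three triples. This proves statement 1.

For statement 2, group the rows of $Q$ into $\lfloor M/2\rfloor$ adjacent pairs. If at least half of the pairs contain a defect, the first alternative holds. Otherwise at least $cM$ rows have constant type. Along such a row, $u_{i+1,j}-u_{ij}-a_1h$ has a fixed sign and modulus at least $ch$. Hence $|u-a\cdot x-b|\ge c\ell-Ch$ on at least half of its pixels. For small $\epsilon$ and large $M_0$ the second alternative follows. □

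Let $\delta=h^{1/3}$, and tile the plane by squares of pixels whose side satisfies $\ell/h^{1/3}\to\kappa$ for a fixed $\kappa>0$. At almost every point of $\mathcal O_{\mathcal K}:=\{x\in\Omega:\nabla\bar u(x)\in\mathcal K\}$, the function $\bar u$ is differentiable, the Lebesgue property holds, and $p=p_*\nabla\bar u/|\nabla\bar u|$. Consequently,
$$\text{the }\epsilon\text{-uniform squares cover }\mathcal O_{\mathcal K}\text{ up to a set of measure }o(1).\tag{16}$$

**Theorem 4.3** (Sharpness)**.** *Let $z\in BV(\Omega)\cap L^\infty(\Omega)$, and assume that $f$ has no minimizer in $H_0^1(\Omega)$. Then, for all sufficiently small $h$,*
$$ch^{2/3}\le G_h\le Ch^{2/3},\qquad ch^{1/3}\le\|u_h-\bar u\|\le Ch^{1/3}.$$

*Proof.* By Lemma 4.1 we can choose $\mathcal K$ with $|\mathcal O_{\mathcal K}|>0$. Apply statement 2 of Lemma 4.2 to $u_h$. By (15), the uniform squares in which the first alternative holds have total area at most $\ell^2\cdot Ch^{2/3}/(h\ell)=C\ell h^{-1/3}$. Fix $\kappa$ so small that this area is eventually less than $|\mathcal O_{\mathcal K}|/4$.

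By (16), the second alternative then holds on squares of total area at least $|\mathcal O_{\mathcal K}|/2$. Therefore
$$\|u_h-\bar u\|^2\ge c\ell^2|\mathcal O_{\mathcal K}|\ge ch^{2/3}.$$
The remaining estimates follow from (14) and Theorem 3.2. □

### 4.3 The width of the stairs

We observe the active set through a window. Let $r=r_h\to0$, let $Q_r(x)$ be the axis-parallel square of side $r$ centered at $x$, and set
$$\vartheta_h(x)=r^{-2}\,|\mathcal A_\gamma(u_h)\cap Q_r(x)| .$$

**Theorem 4.4** (Width of the stairs)**.** *Let $z\in BV(\Omega)\cap L^\infty(\Omega)$ and $0<\gamma<s_*$. As $h\to0$, the following statements hold:*

1. *If $r/h^{1/3}\to\infty$, then $\vartheta_h\to\min(1,|\nabla\bar u|/s_*)$ in $L^1(\Omega)$.*
2. *If $r/h^{1/3}\to0$, then $\vartheta_h(1-\vartheta_h)\to0$ in $L^1(\mathcal O)$.*

On $\mathcal O$ the limit in statement 1 lies strictly between 0 and 1. Thus most windows much wider than $h^{1/3}$ contain both plateaus and ramps, while most windows much narrower than $h^{1/3}$ contain essentially only one of the two. By Lemma 4.1, $\mathcal O$ has positive measure whenever $f$ has no minimizer.

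*Proof.* (Proof of 1.) Let $\chi_h$ be the indicator function of $\mathcal A_\gamma(u_h)$, and put $b=\sigma(p)n(p)$. We combine (15), the a.e. convergence $p_\delta\to p$ and the description of the zeros of $D(\cdot,p)$. This shows that $\nabla_hu_h-\chi_hb\to0$ in measure on $\Omega$, and that $\chi_h\to0$ in measure on $\{|p|<p_*\}$. Since all these functions are bounded in $L^2$, the convergence holds in $L^1$.

Let $\mathsf A_r$ denote averaging over the windows. On compact subsets of $\Omega$, the $L^2$-norm of $\mathsf A_r\nabla_h(u_h-\bar u)$ is at most $Cr^{-1}\|u_h-\bar u\|$, which tends to zero. Hence $\mathsf A_r\nabla_hu_h\to\nabla\bar u$ in $L^1_{\rm loc}(\Omega)$. By the continuity of translations, $\mathsf A_r(\chi_hb)-\vartheta_hb\to0$ in $L^1$. We conclude that $\vartheta_hb\to\nabla\bar u$ in $L^1(\Omega)$.

On $\{|p|\ge p_*\}$ we have $|b|=\max(|\nabla\bar u|,s_*)$ by (3), and the assertion follows there. On $\{|p|<p_*\}$ we have $\nabla\bar u=0$. Applying the translation argument to the indicator function of this set in place of $b$ gives $\vartheta_h\to0$ there.

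(Proof of 2.) It suffices to prove the convergence on each $\mathcal O_{\mathcal K}$. Take the tiling with $\kappa=1$. The points whose window is not contained in a single square have measure $O(r/\ell)=o(1)$. Poincaré's inequality gives
$$\vartheta_h(x)(1-\vartheta_h(x))\le Cr^{-1}\operatorname{Per}(\mathcal A_\gamma(u_h);Q_r(x)).$$
Integrate over the points whose window lies in a uniform square. By (16), statement 1 of Lemma 4.2 and (15),
$$\int_{\mathcal O_{\mathcal K}}\vartheta_h(1-\vartheta_h)\le o(1)+Cr\big(\ell^{-1}+h^{-1}E_\delta(u_h)\big)\le o(1)+Crh^{-1/3}\to0.\qquad\square$$

**Remark 4.5.** The proofs of the asymptotic statements use only that $f_h(u_h)=\min f_h+o(h^{2/3})$. The Huber function of [10] differs from $s^q/q$ by at most $1/q$ times the $q$-th power of the Huber parameter. These statements therefore also hold for global minimizers of the Huberized model, provided that the Huber parameter is $o(h^{2/(3q)})$.

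## 5 Shaded images: nonexistence in function space

The model is intended for the regime $0<\mu\ll\alpha$. We now show that in this regime the hypothesis of Theorem 4.3 holds as soon as the image contains one shaded patch. The image may have edges elsewhere. In this section the constants do not depend on $\mu$.

**Theorem 5.1** (Nonexistence)**.** *Fix $\alpha,q,\lambda$ and $z\in BV(\Omega)\cap L^\infty(\Omega)$. Assume that $z$ is nonconstant and of class $H^1$ on some open disc $B\subset\Omega$. Then $f$ has no minimizer for all sufficiently small $\mu>0$.*

*Proof.* Write $J(u)=\int_\Omega\bar W(\nabla u)$. Comparison with $u=0$ bounds $J(\bar u)$ and $\|\bar u-z\|$ independently of $\mu$. As $\mu\to0$, we have $s_*\to\infty$ and $p_*\to0$. Since $\bar\psi(s)\le p_*s+\frac\mu2s^2$, comparison with smooth approximations of $z$ shows that $\bar u\to z$ in $L^2$.

Choose $\phi\in C_c^\infty(B)$ such that $\phi\nabla z$ is not zero a.e. Let $T_t$ denote composition with the flow of the field $\phi e_i$. A change of variables gives
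$$J(T_t\bar u)=\int_\Omega\bar W\big(A_t(x)\nabla\bar u\big)\,j_t(x)\,dx,$$
where $A_t$ and $j_t$ are smooth, $A_0=I$ and $j_0=1$. We have $s\bar\psi'\le2\bar\psi$, $s^2\bar\psi''\le2\bar\psi$ and $\bar\psi(2s)\le4\bar\psi(s)$. For small $t$, the second $t$-derivative of the integrand is therefore bounded by $C\bar W(\nabla\bar u)$. Together with (1), this yields
$$\int_\Omega g\,(T_t+T_{-t}-2)\bar u\le J(T_t\bar u)+J(T_{-t}\bar u)-2J(\bar u)\le Ct^2 .$$
Note that $T_t+T_{-t}-2=-(T_t-1)(T_{-t}-1)$ and $g\in H^1(B)$. We move the first factor onto $g$, divide by $t^2$ and let $t\to0$. The result is
$$\lambda\int_\Omega\partial_i\big(\phi(\bar u-z)\big)\,\phi\,\partial_i\bar u\le C .$$
Hence $\|\phi\nabla\bar u\|\le C$.

Suppose that $f$ has a minimizer along a sequence $\mu\to0$. Then $|\nabla\bar u|\in\{0\}\cup[s_*,\infty)$ a.e., so that
$$s_*\int_\Omega\phi^2|\nabla\bar u|\le\|\phi\nabla\bar u\|^2\le C .$$
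Thus $\phi^2\nabla\bar u\to0$ in $L^1$. Since $\bar u\to z$ in $L^2$, this gives $\phi^2\nabla z=0$, contrary to the choice of $\phi$. □

## 6 Conclusion

For bounded data of bounded variation, the discrete TV^q denoising model with $\mu>0$ converges to its relaxation with energy error $O(h^{2/3})$ and $L^2$-error $O(h^{1/3})$. Nonexistence in function space is visible on the grid, because it makes both rates exact. The cause is that forward differences charge for every oblique boundary of a plateau. In the oblique part of the microstructure, the stairs of an $N\times N$ reconstruction are therefore of the order of $N^{2/3}$ pixels wide. Their size is set by the resolution, although no such length appears in the model.

The results concern global minimizers, and they make no claim about the stationary points returned by local solvers. One borderline case is not decided here: if $f$ has a minimizer whose slope equals $s_*$ on a set of positive measure, we obtain only the general upper bounds. It would also be of interest to identify the leading constant and to treat blurring operators, for which the fidelity term penalizes fine stairs more weakly.
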